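\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\bF}{\overline{\mathbf F}}
\newcommand{\bG}{\overline{\mathbf G}}
\newcommand{\Fs}{\overline F^{\ast}}
\newcommand{\one}{\mathbf 1}
\newcommand{\toP}{\overset{\mathbf P}{\rightarrow}}
\newcommand{\oP}{o_{\mathbf P}}
\newcommand{\OP}{O_{\mathbf P}}
\begin{document}

\begin{center}
{\Large\textbf{A short proof of the Gaussian approximation to the semiparametric tail process of right-truncated data}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\medskip

\noindent Mancer, Necir and Benchaira gave a weighted Gaussian approximation to the tail process built on Wang's semiparametric estimator. They deduced the asymptotic normality of a tail-index estimator for right-truncated Pareto-type data. We give a short proof of both results. With the true weights, the centred weighted sum is exactly an integral of one uniform empirical process. A single inequality then justifies the passage to the limit and removes the effect of the estimated parameter. The only functional limit theorem used is Donsker's. The proof yields the best possible range of power weights and asks less of the parametric model.\medskip

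\noindent\textbf{Keywords:} Extreme value index; Random truncation; Semiparametric estimation; Weighted approximation.

\section{\textbf{Introduction}}

\noindent Let $\mathbf X$ and $\mathbf Y$ be independent positive random variables (rv's) with continuous distribution functions (df's) $\mathbf F$ and $\mathbf G$, and let $(\mathbf X_i,\mathbf Y_i)$, $i\ge1$, be independent copies of this pair on $(\Omega,\mathcal A,\mathbf P)$. Under right truncation one records, among the first $N$ pairs, those with $\mathbf X_i\le\mathbf Y_i$. Given their number $n$, the recorded pairs $(X_i,Y_i)$ are independent copies of a pair $(X,Y)$, and the df $F^\ast$ of $X$ satisfies
\begin{equation}\label{dF}
dF^\ast=p^{-1}\,\bG\,d\mathbf F,\qquad p:=\mathbf P(\mathbf X\le\mathbf Y),
\end{equation}
where a bar denotes the tail of a df. Since $n\to\infty$ with $N$, we condition on $n$ and treat it as nonrandom. We write $X_{1:n}\le\dots\le X_{n:n}$ for the order statistics, and $k=k_n$ for integers with $k\to\infty$ and $k/n\to0$.

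We write $\varphi\in\mathcal{RV}(a)$ if $\varphi(tx)/\varphi(t)\to x^a$ as $t\to\infty$ for each $x>0$. If $a<0$, then $\varphi(t)\to0$ and
\begin{equation}\label{uct}
\sup_{x\ge x_0}\left|\varphi(tx)/\varphi(t)-x^a\right|\to0\quad\text{for every }x_0>0
\end{equation}
(Bingham et al., 1987, Theorem 1.5.2). Throughout,
\begin{equation}\label{rv}
\bF\in\mathcal{RV}(-1/\gamma_1),\qquad\bG\in\mathcal{RV}(-1/\gamma_2),\qquad 1/\gamma:=1/\gamma_1+1/\gamma_2,
\end{equation}
with $\gamma_1,\gamma_2>0$. Put $r_t(x):=\bF(tx)/\bF(t)$. The second-order condition $\bF\in\mathcal{RV}_2(-1/\gamma_1;\rho_1,\mathbf A)$ means that, for each $x>0$,
\[
\frac{r_t(x)-x^{-1/\gamma_1}}{\mathbf A(t)}\to b(x):=x^{-1/\gamma_1}\frac{x^{\rho_1/\gamma_1}-1}{\rho_1\gamma_1},
\]
where $\rho_1<0$, $\mathbf A$ has eventually constant sign and $|\mathbf A|\in\mathcal{RV}(\rho_1/\gamma_1)$. As $\rho_1<0$, the standard uniform inequality (de Haan and Ferreira, 2006, Theorem B.2.18, applied to $t^{1/\gamma_1}\bF(t)$) gives
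\begin{equation}\label{second}
\sup_{x\ge1}x^{1/\gamma_1}\left|\frac{r_t(x)-x^{-1/\gamma_1}}{\mathbf A(t)}-b(x)\right|\to0.
\end{equation}

The estimation of $\gamma_1$ from such data began with Gardes and Stupfler (2015), who combined two Hill estimators. Worms and Worms (2016) used a Lynden-Bell integral. Benchaira et al.\ (2016) used Woodroofe's estimator with a random threshold, and found the Gaussian process $\Gamma$ that appears below.

Suppose now that $\mathbf G=\mathbf G_\theta$ lies in a known family $\{\mathbf G_\vartheta:\vartheta\in\Theta\subset\mathbb R^d\}$ with densities $\mathbf g_\vartheta$. The conditional maximum likelihood estimator $\widehat\theta$ maximizes $\sum_i\ell_\vartheta(X_i,Y_i)$, where $\ell_\vartheta(x,y):=\log\{\mathbf g_\vartheta(y)/\bG_\vartheta(x)\}$. Wang (1989) estimates $\mathbf F$ by the df $\mathbf F_n(\cdot\,;\widehat\theta)$ whose mass at $X_i$ is proportional to $1/\bG_{\widehat\theta}(X_i)$. From it, Mancer et al.\ (2021) built the tail process
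\[
\mathbf D_n(x):=\sqrt k\left(\frac{\bF_n(xX_{n-k:n};\widehat\theta)}{\bF_n(X_{n-k:n};\widehat\theta)}-x^{-1/\gamma_1}\right),\qquad x\ge1,
\]
and the estimator
\[
\widehat\gamma_1:=\frac{\sum_{i=1}^k\log(X_{n-i+1:n}/X_{n-k:n})/\bG_{\widehat\theta}(X_{n-i+1:n})}{\sum_{i=1}^k1/\bG_{\widehat\theta}(X_{n-i+1:n})}.
\]
Since $\log z=\int_1^\infty x^{-1}\one(z>x)\,dx$ for $z\ge1$, the two are linked by
\begin{equation}\label{rep}
\sqrt k\,(\widehat\gamma_1-\gamma_1)=\int_1^\infty x^{-1}\mathbf D_n(x)\,dx.
\end{equation}

Their main theorem is a weighted Gaussian approximation to $\mathbf D_n$. Its proof, the only one we know of, follows the plan of Benchaira et al.\ (2016). It splits $\mathbf D_n$ into five terms and splits the leading one several times more. The pieces are estimated with the weighted tail approximation of Einmahl et al.\ (2006), L\'evy's modulus of continuity, a linear bound on the empirical df, and repeated use of Potter's inequalities.

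We replace this by two exact identities, \eqref{exact} and \eqref{ratio}, and one inequality, \eqref{key}. Besides \eqref{uct} and \eqref{second}, the results quoted for the approximation are Donsker's theorem, Skorokhod's representation and Doob's inequality.

Some of our devices are borrowed. Dividing uniform order statistics by the $(k+1)$th one is classical. It underlies the residual estimators of Segers (2001), and Bladt and Rodionov (2023) condition on the threshold in the same spirit for censored data. Mancer et al.\ (2021) already take the weight as variable of integration in one of their terms. Identity \eqref{ratio} is the usual one for a self-normalized mean. The saving comes from keeping the whole process in one integral, to which dominated convergence applies, and from controlling the estimated parameter through the second moment of the weights.

Section \ref{sec2} states the results and Section \ref{sec3} proves them. Two auxiliary lemmas are proved in the Appendix. For simulations and a data example we refer to Mancer et al.\ (2021).

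\section{\textbf{Main results}}\label{sec2}

\noindent Mancer et al.\ (2021) make four assumptions on the model. For the first they refer, without listing them, to the Cram\'er-type regularity conditions of Andersen (1970); see He (2018, Appendix D) for a version of these. We understand it in this usual sense, and state the part of it that we use.

\begin{itemize}
\item $[A0]$ $\widehat\theta-\theta=\OP(n^{-1/2})$. For some $l\ge1$ (classically $l=3$), the map $\vartheta\mapsto\ell_\vartheta(X,Y)$ is almost surely $l$ times differentiable on a ball $V$ centred at $\theta$. Its derivatives of orders $1,\dots,l-1$ at $\theta$ are integrable, and those of order $l$ are bounded on $V$ by an integrable rv.
\item $[A1]$ $\vartheta\mapsto\bG_\vartheta(y)$ has continuous partial derivatives $\bG_\vartheta^{(j)}(y)$, $1\le j\le d$.
\item $[A2]$ $\bG_\vartheta^{(j)}\in\mathcal{RV}(-1/\gamma_2)$.
\item $[A3]$ $y^{-\delta}\bG_\vartheta^{(j)}(y)/\bG_\vartheta(y)\to0$ as $y\to\infty$, for every $\delta>0$.
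\end{itemize}

\noindent Our proof needs only the following consequence.

\begin{itemize}
\item $[C]$ There are $y_0>0$ and positive rv's $c_n$ such that
\[
\sup_{y\ge y_0}\left|c_n\bG_{\widehat\theta}(y)-\bG(y)\right|=\OP(n^{-1/2}).
\]
\end{itemize}

\noindent Lemma \ref{LemC} shows that $[A0]$ alone implies $[C]$. The original proof uses the assumptions differently: it takes only the rate of $\widehat\theta$ from $[A0]$, and applies $[A2]$ and $[A3]$ at a random parameter, as if they held uniformly near $\theta$. The lemma gives $[C]$ under that reading too.

\begin{theorem}\label{T1}
Let $\bF\in\mathcal{RV}_2(-1/\gamma_1;\rho_1,\mathbf A)$ and $\bG\in\mathcal{RV}(-1/\gamma_2)$ with $\gamma_1<\gamma_2$. Assume $[A0]$--$[A3]$, or merely $[C]$. Suppose that $\sqrt k\mathbf A(a_k)=O(1)$, where $a_k:=\inf\{x:F^\ast(x)\ge1-k/n\}$. Then there is a standard Wiener process $W$ such that
\begin{equation}\label{main}
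\sup_{x\ge1}x^\epsilon\left|\mathbf D_n(x)-\Gamma(x;W)-\sqrt k\mathbf A(a_k)\,b(x)\right|\toP0
\end{equation}
for every $0<\epsilon<\epsilon_0:=\frac12(1/\gamma_1-1/\gamma_2)$, where
\begin{align*}
\Gamma(x;W):={}&\frac{\gamma}{\gamma_1}x^{-1/\gamma_1}\left\{x^{1/\gamma}W(x^{-1/\gamma})-W(1)\right\}\\
&+\frac{\gamma}{\gamma_1+\gamma_2}x^{-1/\gamma_1}\int_0^1s^{-\gamma/\gamma_2-1}\left\{x^{1/\gamma}W(x^{-1/\gamma}s)-W(s)\right\}ds.
\end{align*}
\end{theorem}

\noindent The original statement is for small $\epsilon$. The range given here cannot be enlarged (Remark \ref{sharp}).

As in Einmahl et al.\ (2006), from which the original $W$ is taken, a single $W$ serves all $n$ once the samples are replaced by copies on a suitable space. One may instead keep the given samples on $(\Omega,\mathcal A,\mathbf P)$ and let $W=W_n$. Indeed, \eqref{main} involves only the joint law of $W$ and the $n$th sample, so it suffices to draw $W_n$ from the conditional law of $W$ given that sample, with $\mathbf F(\mathbf X_{N+1})$ as the independent uniform rv.

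Integrating the approximation gives the behaviour of the estimator.

\begin{theorem}\label{T2}
Under the assumptions of Theorem \ref{T1},
\[
\widehat\gamma_1-\gamma_1=k^{-1/2}\int_1^\infty x^{-1}\Gamma(x;W)\,dx+\frac{\mathbf A(a_k)}{1-\rho_1}+\oP(k^{-1/2}).
\]
In particular $\widehat\gamma_1\toP\gamma_1$. If $\sqrt k\mathbf A(a_k)\to\lambda\in\mathbb R$, then
\[
\sqrt k\,(\widehat\gamma_1-\gamma_1)\overset{\mathcal D}{\rightarrow}\mathcal N\left(\frac{\lambda}{1-\rho_1},\sigma^2\right),\qquad
\sigma^2:=\gamma^2\frac{(1+\gamma_1/\gamma_2)\left(1+(\gamma_1/\gamma_2)^2\right)}{(1-\gamma_1/\gamma_2)^3}.
\]
\end{theorem}

\noindent In the arXiv version of Mancer et al.\ (2021), $(1-\gamma_1/\gamma_2)^3$ is misprinted as a factor instead of a divisor. The value above agrees with that of Benchaira et al.\ (2016) for the same process $\Gamma$.

\section{\textbf{Proof of Theorems}}\label{sec3}

\subsection{Proof of Theorem \ref{T1}}

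Fix $0<\epsilon<\epsilon_0$. Since $\epsilon_0=1/(2\gamma)-1/\gamma_2$, we can choose $\mu$ and $\eta$ with
\[
\gamma\epsilon+\gamma/\gamma_2<\mu<\eta<1/2.
\]
Write $\|h\|:=\sup_{x\ge1}x^\epsilon|h(x)|$ and $|f|_\eta:=\sup_{0<s\le1}s^{-\eta}|f(s)|$.

Given $\mathbf X>t$ and $\mathbf Y>t$, the rv's $\log(\mathbf X/t)$ and $\log(\mathbf Y/t)$ are independent. By \eqref{rv}, they converge in law to exponential rv's with rates $1/\gamma_1$ and $1/\gamma_2$. Hence
\begin{equation}\label{m}
m(t):=\frac{\bF(t)\bG(t)}{p\Fs(t)}=\frac1{\mathbf P(\mathbf X\le\mathbf Y\mid\mathbf X>t,\mathbf Y>t)}\to\frac{\gamma_1}{\gamma},
\end{equation}
and so $\Fs\in\mathcal{RV}(-1/\gamma)$. For $x\ge1$ put
\[
u_t(x):=\Fs(tx)/\Fs(t),\qquad w_t(x):=\bG(t)/\bG(tx).
\]
The index $t=\infty$ denotes the limits $u_\infty(x)=x^{-1/\gamma}$, $w_\infty(x)=x^{1/\gamma_2}$ and $r_\infty(x)=x^{-1/\gamma_1}$. Finally, set $T:=X_{n-k:n}$ and, for $1\le i\le k$,
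\[
Z_i:=X_{n-i+1:n}/T,\qquad U_i:=u_T(Z_i),\qquad\omega_i:=w_T(Z_i).
\]

The rv's $\Fs(X_i)$ are independent and uniform, and $\Fs(T)$ is the $(k+1)$th smallest of them. It has mean $(k+1)/(n+1)$ and variance at most $(k+1)/n^2$, so $n\Fs(T)/k\toP1$. As $\Fs$ is monotone and regularly varying and $\Fs(a_k)=k/n$, it follows that $T/a_k\toP1$. In particular $T\toP\infty$.

The ratios $U_1,\dots,U_k$ are distributed as the order statistics of $k$ independent uniform rv's. Thus
\[
\alpha_k(s):=\sqrt k\left(\frac1k\sum_{i=1}^k\one(U_i<s)-s\right)
\]
is an ordinary uniform empirical process. We work on the space of Lemma \ref{LemD}, drawing the $n$th sample from its conditional law given $(U_1,\dots,U_k)$. With $B(s):=W(s)-sW(1)$ we then have
\begin{equation}\label{donsker}
|B|_\eta<\infty\ \text{ almost surely},\qquad|\alpha_k-B|_\eta\toP0.
\end{equation}

\medskip\noindent\textit{Step 1: an exact formula.} Let $q_t(v):=\inf\{z\ge1:w_t(z)>v\}$. Since $w_t$ is continuous and nondecreasing,
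\[
w_t(z)\one(z>x)=\int_0^\infty\one\left(z>x\vee q_t(v)\right)dv,\qquad x,z\ge1.
\]
Take $t=T$ and integrate in $z$ against two laws. The first is the empirical law of the $Z_i$, for which the left side gives
\[
S_n(x):=\frac1k\sum_{i=1}^k\omega_i\one(Z_i>x).
\]
The second is the law with tail $u_T$, for which the left side gives $m(T)r_T(x)$, by \eqref{dF}. Almost surely no $X_i$ lies in a closed interval on which $F^\ast$ is constant, so $Z_i>z$ is equivalent to $U_i<u_T(z)$ for all $z\ge1$. Subtracting the two integrals therefore yields
\begin{equation}\label{exact}
\sqrt k\left(S_n-m(T)r_T\right)=L_T\alpha_k,\qquad L_tf(x):=\int_0^\infty f\left(u_t(x\vee q_t(v))\right)dv.
\end{equation}

\medskip\noindent\textit{Step 2: passage to the limit.} The function $y^\epsilon\Fs(y)^\mu/\bG(y)$ is regularly varying with index $\epsilon-\mu/\gamma+1/\gamma_2<0$. By \eqref{uct} there is $t_0$ such that
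\begin{equation}\label{key}
z^\epsilon\,w_t(z)\,u_t(z)^\mu\le2,\qquad z\ge1,\quad t_0\le t\le\infty.
\end{equation}
From now on we work on the event $T\ge t_0\vee y_0$, whose probability tends to one. At $z=x\vee q_t(v)$ we have $z\ge x$ and $w_t(z)\ge1\vee v$. Raising \eqref{key} to the power $\kappa:=\eta/\mu>1$ thus gives
\begin{equation}\label{env}
x^\epsilon\left|f\left(u_t(x\vee q_t(v))\right)\right|\le2^\kappa|f|_\eta\,x^{-(\kappa-1)\epsilon}\,(1\vee v)^{-\kappa}.
\end{equation}
The right side is integrable in $v$, so $\|L_tf\|\le K|f|_\eta$ for $t_0\le t\le\infty$, with a constant $K$.

Fix $v$ and let $t\to\infty$. Since $w_\infty$ is strictly increasing, $q_t(v)\to q_\infty(v)=(1\vee v)^{\gamma_2}$. By \eqref{uct}, $u_t(x\vee q_t(v))\to u_\infty(x\vee q_\infty(v))$ uniformly in $x\ge1$. Consequently
\[
\sup_{x\ge1}x^\epsilon\left|B\left(u_t(x\vee q_t(v))\right)-B\left(u_\infty(x\vee q_\infty(v))\right)\right|\to0,
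\]
by the uniform continuity of $B$ for bounded $x$ and by \eqref{env} for large $x$. Dominated convergence in $v$, with the bound \eqref{env}, now shows that $\|L_tB-L_\infty B\|\to0$ almost surely. By \eqref{donsker} and $T\toP\infty$,
\begin{equation}\label{limit}
\|L_T\alpha_k-L_\infty B\|\le K|\alpha_k-B|_\eta+\|L_TB-L_\infty B\|\toP0.
\end{equation}

\medskip\noindent\textit{Step 3: the estimated weights.} Define $\widehat S_n$ like $S_n$, with $\omega_i$ replaced by $\widehat\omega_i:=\bG(T)/\{c_n\bG_{\widehat\theta}(TZ_i)\}$. Put $\delta_n:=\max_i|1/\widehat\omega_i-1/\omega_i|$. By $[C]$,
\[
\sqrt k\,\delta_n=\OP(1)\frac{\sqrt{k/n}}{\bG(T)}=\OP(1)\frac{\Fs(T)^{1/2}}{\bG(T)}=\oP(1),
\]
because $(\Fs)^{1/2}/\bG\in\mathcal{RV}(-\epsilon_0)$. By \eqref{key} and Markov's inequality,
\[
M_n:=\frac1k\sum_{i=1}^k(Z_i^\epsilon\omega_i)^2\le\frac4k\sum_{i=1}^kU_i^{-2\mu}=\OP(1),
\]
since the upper bound has mean $4/(1-2\mu)$. Hence $\delta_n\max_i\omega_i\le\delta_n\sqrt{kM_n}\toP0$. When $\delta_n\max_i\omega_i\le1/2$ we have $\widehat\omega_i\le2\omega_i$, and so $|\widehat\omega_i-\omega_i|\le\delta_n\omega_i\widehat\omega_i\le2\delta_n\omega_i^2$. As $x^\epsilon\one(Z_i>x)\le Z_i^{2\epsilon}$, on that event
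\begin{equation}\label{plug}
\sqrt k\,\|\widehat S_n-S_n\|\le2\sqrt k\,\delta_nM_n=\oP(1).
\end{equation}

\medskip\noindent\textit{Step 4: normalization.} Put $\Delta_n:=\sqrt k(\widehat S_n-m(T)r_T)$. The ratio in the definition of $\mathbf D_n$ equals $\widehat S_n(x)/\widehat S_n(1)$, and $r_T(1)=1$. Therefore
\begin{equation}\label{ratio}
\mathbf D_n=\frac{\Delta_n-\Delta_n(1)\,r_T}{\widehat S_n(1)}+\sqrt k\,(r_T-r_\infty).
\end{equation}
By \eqref{exact}, \eqref{limit} and \eqref{plug}, $\|\Delta_n-L_\infty B\|\toP0$. With \eqref{m}, this gives $\widehat S_n(1)\toP\gamma_1/\gamma$. Next, $\mathbf A(T)/\mathbf A(a_k)\toP1$ by \eqref{uct}. Since $\epsilon<1/\gamma_1$ and $\sqrt k\mathbf A(a_k)=O(1)$, \eqref{second} yields
\[
\left\|\sqrt k\,(r_T-r_\infty)-\sqrt k\mathbf A(a_k)\,b\right\|\toP0,
\]
and in particular $\|r_T-r_\infty\|\toP0$. The first term of \eqref{ratio} thus converges in probability, for the norm $\|\cdot\|$, to $(\gamma/\gamma_1)\{L_\infty B-L_\infty B(1)\,r_\infty\}$.

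To identify this limit, put $\beta:=\gamma/\gamma_2$. Split the integral defining $L_\infty f(x)$ at $v=x^{1/\gamma_2}$, and substitute $v=x^{1/\gamma_2}s^{-\beta}$ in the upper part. This gives
\begin{equation}\label{Linf}
L_\infty f(x)=x^{1/\gamma_2}\left\{f(x^{-1/\gamma})+\beta\int_0^1s^{-\beta-1}f(x^{-1/\gamma}s)\,ds\right\}.
\end{equation}
As $x^{1/\gamma_2}=x^{-1/\gamma_1}x^{1/\gamma}$ and $\beta\gamma/\gamma_1=\gamma/(\gamma_1+\gamma_2)$, we obtain
\begin{equation}\label{Gam}
\frac{\gamma}{\gamma_1}\left\{L_\infty f(x)-x^{-1/\gamma_1}L_\infty f(1)\right\}=\Gamma(x;f).
\end{equation}
By its definition, $\Gamma(x;f)$ is linear in $f$ and vanishes for $f(s)=s$. Hence $\Gamma(x;B)=\Gamma(x;W)$, which proves \eqref{main}.\qed

\subsection{Proof of Theorem \ref{T2}}

Insert \eqref{main} in \eqref{rep}. Since $\int_1^\infty x^{-1-\epsilon}dx<\infty$ and $\int_1^\infty x^{-1}b(x)\,dx=1/(1-\rho_1)$, the expansion follows. It remains to find the law of its first term. As $\beta<1/2$, integration by parts in \eqref{Linf} gives the Wiener integral
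\begin{equation}\label{wiener}
L_\infty W(x)=\int_0^{x^{-1/\gamma}}s^{-\beta}\,dW(s),\qquad\text{with variance }\frac{x^{-2\epsilon_0}}{1-2\beta}.
\end{equation}
Its standard deviation is integrable against $dx/x$ on $[1,\infty)$, so we may interchange the two integrations. By \eqref{Gam} and $\gamma/\gamma_1=1-\beta$,
\[
\int_1^\infty x^{-1}\Gamma(x;W)\,dx=-\gamma\int_0^1s^{-\beta}\{1+(1-\beta)\log s\}\,dW(s).
\]
This rv is centred normal with variance
\[
\gamma^2\left\{\frac1{1-2\beta}-\frac{2(1-\beta)}{(1-2\beta)^2}+\frac{2(1-\beta)^2}{(1-2\beta)^3}\right\}=\gamma^2\,\frac{\beta^2+(1-\beta)^2}{(1-2\beta)^3},
\]
which equals $\sigma^2$ because $\beta=\gamma_1/(\gamma_1+\gamma_2)$. Consistency and asymptotic normality follow.\qed

\begin{remark}\label{sharp}
For $\epsilon\ge\epsilon_0$ the supremum in \eqref{main} is almost surely infinite. Indeed, $\mathbf D_n(x)=-\sqrt k\,x^{-1/\gamma_1}$ for $x\ge Z_1$. For fixed $n$ and $x\to\infty$, the difference in \eqref{main} is therefore $-(\gamma/\gamma_1)L_\infty W(x)+O(x^{-1/\gamma_1})$, and $1/\gamma_1>\epsilon_0$. By \eqref{wiener}, $L_\infty W(x)$ is a Wiener process read at time $x^{-2\epsilon_0}/(1-2\beta)$. The law of the iterated logarithm at zero then gives $\limsup_{x\to\infty}x^{\epsilon_0}|L_\infty W(x)|=\infty$.
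\end{remark}

\section{\textbf{Conclusion}}

\noindent Up to a negligible error, the semiparametric tail process is a bias term plus a normalized linear image of a uniform empirical process. Its weighted approximation thus reduces to Donsker's theorem and dominated convergence. The parametric model enters only through $[C]$, so both theorems hold for any estimator of $\mathbf G$ that converges uniformly at the rate $n^{-1/2}$.

\section{\textbf{Appendix}}

\noindent The first lemma is the power-weight case of the Chibisov--O'Reilly theorem (O'Reilly, 1974). We include the standard argument.

\begin{lemma}\label{LemD}
Some probability space carries uniform empirical processes $\alpha_k$, $k\ge1$, and a Wiener process $W$ such that \eqref{donsker} holds for every $0<\eta<1/2$, with $B(s)=W(s)-sW(1)$.
\end{lemma}

\begin{proof}
We may take $\alpha_k$ right-continuous, since this almost surely changes none of the suprema involved. Donsker's theorem and Skorokhod's representation (Billingsley, 1999, Theorems 14.3 and 6.7) provide versions of the $\alpha_k$ and a Brownian bridge $B$ with $\sup_s|\alpha_k(s)-B(s)|\to0$ almost surely. Put $W(s):=B(s)+s\zeta$, where $\zeta$ is an independent standard normal rv.

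For $f=\alpha_k$ and for $f=B$, the process $f(s)/(1-s)$ is a centred martingale with variance $s/(1-s)$. Doob's $L^2$ inequality gives $\mathbf E\sup_{s\le h}|f(s)|\le3\sqrt h$ for $h\le1/2$. Summing over dyadic intervals, we get for $J\ge1$
\[
\mathbf E\sup_{0<s\le2^{-J}}s^{-\eta}|f(s)|\le3\sum_{j\ge J}2^{(j+1)\eta-j/2}.
\]
This bound is finite, does not depend on $k$, and tends to zero as $J\to\infty$. On $[2^{-J},1]$ the weight $s^{-\eta}$ is bounded and the uniform convergence applies.
\end{proof}

\begin{lemma}\label{LemC}
Condition $[C]$ holds in each of the following cases:
\begin{itemize}
\item[(i)] $[A0]$ holds;
\item[(ii)] $\widehat\theta$ is any estimator with $\widehat\theta-\theta=\OP(n^{-1/2})$, $[A1]$ holds, and $[A3]$ holds uniformly on a ball $V$ centred at $\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $h:=|\vartheta-\theta|$ for $\vartheta\in V$, and note that $\mathbf P(\widehat\theta\in V)\to1$.

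(i) By Taylor's formula there is an integrable $H(X,Y)$ such that, almost surely, $|\ell_\vartheta-\ell_\theta|(X,Y)\le hH(X,Y)$ for all $\vartheta\in V$. By Fubini's theorem we can fix $y_0$ such that this bound holds almost surely given $X=y_0$, and $K_0:=\mathbf E[H\mid X=y_0]<\infty$. The functions $f_\vartheta:=\exp\ell_\vartheta(y_0,\cdot)$ are probability densities on $[y_0,\infty)$, and $f_\theta$ is the density of $Y$ given $X=y_0$. Since $1-e^{-s}\le|s|$, for $y\ge y_0$ we have
\[
\left|\frac{\bG_\vartheta(y)}{\bG_\vartheta(y_0)}-\frac{\bG(y)}{\bG(y_0)}\right|\le\int(f_\theta-f_\vartheta)_+\le\int f_\theta\left|\log\frac{f_\theta}{f_\vartheta}\right|\le K_0h.
\]
Take $\vartheta=\widehat\theta$ and $c_n:=\bG(y_0)/\bG_{\widehat\theta}(y_0)$.

(ii) Fix $0<\delta<1/\gamma_2$. Choose $y_0$ such that $\bG(y)\le y^{-\delta}$ and $|\nabla_\vartheta\log\bG_\vartheta(y)|\le y^\delta$ for all $y\ge y_0$ and $\vartheta\in V$. Let $0<h\le y_0^{-\delta}$ and $y_1:=h^{-1/\delta}$. For $y_0\le y\le y_1$ we have $|\log(\bG_\vartheta(y)/\bG(y))|\le hy^\delta\le1$, and so
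\[
|\bG_\vartheta(y)-\bG(y)|\le2hy^\delta\bG(y)\le2h.
\]
For $y>y_1$, by monotonicity, both tails are at most $\bG(y_1)+2h\le3h$. This gives $[C]$ with $c_n=1$.
\end{proof}

\begin{remark}
Without the uniformity in case (ii), \eqref{main} can fail. The following example is not used above. Take $\bF(y)=(1+y)^{-1/\gamma_1}$ and $k=\lfloor n^c\rfloor$, with $c>0$ so small that $\sqrt k\mathbf A(a_k)\to0$. Put
\[
\bG_\vartheta(y):=\left(1+e^\vartheta y\,\psi(\vartheta^2y^\nu)\right)^{-1/\gamma_2},\qquad\psi(s):=\frac{1+2s}{1+s},\qquad\nu:=\frac1{\gamma(1-c)}.
\]
For each $\vartheta$ we have $\partial_\vartheta\log\bG_\vartheta(y)\to-1/\gamma_2$ as $y\to\infty$, so $[A1]$--$[A3]$ hold pointwise. Let $\theta=0$ and use $n^{-1/2}$ in place of $\widehat\theta$. By \eqref{m}, $T^\nu/n$ tends in probability to a constant $a>0$. With $c_n=1$, it follows that $\widehat\omega_i/\omega_i=\psi(aZ_i^\nu)^{1/\gamma_2}+\oP(1)$ uniformly in $i$. By Steps 1 and 2, $S_n/S_n(1)$ tends to the Pareto tail $r_\infty$. Hence $\widehat S_n/\widehat S_n(1)$ tends to the tail of that law reweighted by a bounded, continuous, strictly increasing function. So $\mathbf D_n(x)/\sqrt k$ has a positive limit for every $x>1$.
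\end{remark}

\section*{\textbf{References}}

\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Andersen, E.B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. \textit{J. Roy. Statist. Soc. Ser. B} 32, 283--301.

Benchaira, S., Meraghni, D. and Necir, A. (2016). Tail product-limit process for truncated data with application to extreme value index estimation. \textit{Extremes} 19, 219--251. arXiv:1507.01548.

Billingsley, P. (1999). \textit{Convergence of Probability Measures}, 2nd ed. Wiley.

Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). \textit{Regular Variation}. Cambridge University Press.

Bladt, M. and Rodionov, I. (2023). Censored extreme value estimation. arXiv:2312.10499.

Einmahl, J.H.J., de Haan, L. and Li, D. (2006). Weighted approximations of tail copula processes with application to testing the bivariate extreme value condition. \textit{Ann. Statist.} 34, 1987--2014.

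Gardes, L. and Stupfler, G. (2015). Estimating extreme quantiles under random truncation. \textit{TEST} 24, 207--227.

de Haan, L. and Ferreira, A. (2006). \textit{Extreme Value Theory: An Introduction}. Springer.

He, Z. (2018). Inverse conditional probability weighting with clustered data in causal inference. arXiv:1808.01647.

Mancer, S., Necir, A. and Benchaira, S. (2021). Semiparametric tail-index estimation for randomly right-truncated heavy-tailed data. arXiv:2106.01004. Later published in \textit{Arab J. Math. Sci.}, doi:10.1108/AJMS-02-2022-0033. Our comparisons refer to the arXiv version.

O'Reilly, N.E. (1974). On the weak convergence of empirical processes in sup-norm metrics. \textit{Ann. Probab.} 2, 642--651.

Segers, J. (2001). Residual estimators. \textit{J. Statist. Plann. Inference} 98, 15--27.

Wang, M.-C. (1989). A semiparametric model for randomly truncated data. \textit{J. Amer. Statist. Assoc.} 84, 742--748.

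Worms, J. and Worms, R. (2016). A Lynden-Bell integral estimator for extremes of randomly truncated data. \textit{Statist. Probab. Lett.} 109, 106--117.

\endgroup

\end{document}
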